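\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{itemsep=1pt,topsep=3pt,leftmargin=2em}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\LS}{\mathsf{LS}}
\newcommand{\Plan}{\textnormal{\textsc{Plan}}}
\newcommand{\Dec}{\textnormal{\textsc{Decompose}}}
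\newcommand{\Base}{\textnormal{\textsc{Base}}}
\newcommand{\Stab}{\textnormal{\textsc{Stab}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\hmu}{\hat\mu}
\newcommand{\hSig}{\widehat\Sigma}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

\title{Rate-Optimal Dynamic Regret in Adversarial Linear MDPs\\ with Changing and Corrupted Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear Markov decision processes with adversarial losses and bandit feedback when no single linear transition kernel governs all $K$ episodes. Suppose the episodes can be split into $S$ intervals, each with its own comparator policy and its own linear transition model, and that the total error of the linear models is $C$. We give a polynomial-time algorithm that knows neither $S$ nor $C$ and has dynamic regret $\otil(\sqrt{d^7H^7SK}+d^3H^{9/2}C)$, where $d$ is the feature dimension and $H$ is the horizon. It uses no simulator and needs only the trajectory and the total loss of each episode. The dependence on $S$, $K$ and $C$ is optimal up to logarithmic factors, even against a fixed policy. The $\otil(\sqrt{d^7H^7K})$ bound of \citet{liu2024towards} is the case $S=1$, $C=0$, which is also the case treated by the recent efficient algorithms of \citet{liu2026efficient} and \citet{kulkarni2026}.
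\end{abstract}

\section{Introduction}
We study episodic reinforcement learning in linear Markov decision processes (MDPs). An oblivious adversary picks the losses, and the learner has bandit feedback, unknown transitions and no simulator. \citet{liu2024towards} showed that $\otil(\sqrt{d^7H^7K})$ regret is attainable over $K$ episodes, with an algorithm that takes exponential time. The $\sqrt K$ rate has since been reached in polynomial time by \citet{liu2026efficient}, with regret $\otil(d^5H^{9/2}\sqrt K)$, and by \citet{kulkarni2026}, with regret $\otil(d^3H^4\sqrt K)$. All three theorems assume that one exactly linear kernel governs every episode, and all three compare the learner with one fixed policy.

We remove both restrictions. The transition model and the comparator may change $S-1$ times, and each episode may depart from the linear model, by a total amount $C$. The losses may still change arbitrarily in every episode at no charge. Our main result (Theorem~\ref{thm:main}) is a polynomial-time algorithm that, without knowing $S$ or $C$, has regret
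\[
\otil\big(\sqrt{d^7H^7SK}+d^3H^{9/2}C\big).
\]
We also show that $\Omega(\sqrt{SK}+C)$ is unavoidable. To our knowledge, neither a $\sqrt{SK}$ bound nor a $\sqrt K+C$ bound was available for this problem, even with known parameters and unlimited computation. For $S=1$ and $C=0$ we obtain the bound of \citet{liu2024towards} in polynomial time, and we improve that of \citet{liu2026efficient}, who use the same feedback as we do, by a factor $d^{3/2}H$. The algorithm has two parts.

\paragraph{A robust base algorithm (Section~\ref{sec:base}).} We first treat one interval with a known corruption budget. We run continuous exponential weights on an outer approximation of the set of policy features, following \citet{liu2026efficient}. Corruption damages both the transition estimates and the loss estimates, and the learner does not know when it occurs. We control the first effect by weighted regression. We control the second by paying for the whole budget in $\otil(dH)$ selected episodes.

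\paragraph{A parameter-free reduction (Section~\ref{sec:meta}).} We then combine copies of the base algorithm, used as black boxes. A main learner tracks the best copy at a cautious learning rate. Randomly launched probes try to beat it at higher rates. The rate is doubled only after the probes have saved enough loss to pay for the increase. No change is ever detected, and no model is ever tested.

\subsection{Related Work}
\paragraph{Adversarial linear MDPs.} The first sublinear bounds without a simulator are due to \citet{luo2021}, \citet{dai2023} and \citet{sherman2023}; the $\sqrt K$ bounds are listed above. The architecture of our base algorithm is that of \citet{liu2026efficient}: a polytope refined by cuts, a procedure that either cuts off a point or turns it into policies, exploration along the axes of an ellipsoid, and a bonus that shrinks the cumulative loss. They build on \citet{ito2019}, \citet{vanerven2025} and \citet{abernethy2008}. In the stationary case with per-step feedback, the bound of \citet{kulkarni2026} holds with high probability and is smaller than ours when $d>H$.

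\paragraph{Corruption.} For stochastic losses, corrupted linear MDPs were studied by \citet{lykouris2021}, \citet{wei2022} and \citet{ye2023}. We use the uncertainty weights of \citet{he2022} and \citet{ye2023}. Our rule for selecting the episodes in which to pay comes from \citet{lee2020}; see \citet{liu2024corruption} for related bonuses in corrupted linear bandits. For \emph{tabular} MDPs with adversarial losses, \citet{jin2023} obtain static regret of order $\sqrt K+C$ with $C$ unknown. Section~\ref{sec:stab} adapts their subsampling procedure.

\paragraph{Dynamic regret.} \citet{auer2019} and \citet{wei2021} adapt to an unknown number of changes by random exploration at many time scales. The latter covers linear MDPs, but every change in the losses counts towards the bound, which is therefore linear for adversarial losses. \citet{fei2020} and \citet{li2024} allow adversarial losses under full information and a fixed kernel. \citet{luo2022} obtain switching regret for certain linear bandits with $S$ known, by combining base learners with a bonus in the spirit of \citet{agarwal2017}. Optimal adaptation to $S$ is impossible against an adaptive adversary \citep{marinov2021}. Against an oblivious one, the idea of paying for exploration with negative regret appears in \citet{qian2026}. The scheme of a main learner whose rate doubles once randomized interval subroutines have gained enough on it is due to \citet{zhang2026}, for multi-armed bandits.\footnote{These last two preprints are cited from memory. No proof below relies on them.} Section~\ref{sec:meta} develops a version of that scheme that works with a black-box base learner and adapts to $C$ as well.

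\section{Preliminaries}
\paragraph{No-regret learning in changing MDPs.} The state space is a disjoint union of layers $\calS_1=\{s_1\},\calS_2,\dots,\calS_H$. It may be infinite, and we write sums for integrals. There are $A<\infty$ actions. Before the interaction, an adversary fixes a kernel $P_k$, which moves from each layer to the next, and a loss function $\ell_k$ with values in $[0,1]$, for each episode $k\in[K]$. The learner knows $K\ge2$. In episode $k$ it executes a policy $\pi_k$ under $P_k$, and observes the trajectory $(s_{k,h},a_{k,h})_{h\le H}$ and the normalized total loss
$L_k=\frac1H\sum_h\ell_k(s_{k,h},a_{k,h})$.
Let
\[
f_k(\pi)=\E^{P_k,\pi}\Big[\frac1H\sum_{h=1}^H\ell_k(s_h,a_h)\Big]\in[0,1].
\]
A finite mixture $\nu$ of policies is executed by drawing one policy at the start of the episode. Functions of a policy extend linearly to mixtures.

\begin{definition}[Dynamic regret]
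For comparator policies $\pi_1^\star,\dots,\pi_K^\star$, which may depend on all of $(P_k,\ell_k)_{k\le K}$, let $\calR_K=H\,\E\sum_{k=1}^K\big(f_k(\pi_k)-f_k(\pi_k^\star)\big)$.
\end{definition}

The notation $\otil$ hides polylogarithmic factors in $d,H,K$. Running time counts arithmetic operations and feature evaluations.

\subsection{Piecewise Linear MDP}
The learner knows features $\phi(s,a)\in\R^d$ with $\|\phi(s,a)\|_2\le1$. A \emph{linear model} is a pair $(\psi,\theta)$, where $\psi$ maps states to $\R^d$ and $\theta=(\theta_1,\dots,\theta_H)$, such that $\|\sum_{s\in\calS_h}|\psi(s)|\|_2\le\sqrt d$ and $\|\theta_h\|_2\le\sqrt d$ for all $h$. We call $(P,\ell)$ \emph{$\zeta$-close} to $(\psi,\theta)$ if, for all $h$, $s\in\calS_h$ and $a$,
\begin{equation}\label{eq:close}
\sum_{s'\in\calS_{h+1}}\big|P(s'|s,a)-\ip{\phi(s,a),\psi(s')}\big|\le\zeta\ \ (h<H),
\qquad |\ell(s,a)-\ip{\phi(s,a),\theta_h}|\le\zeta .
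\end{equation}
This is the notion of misspecification used by \citet{liu2024towards}.

\begin{definition}[$(S,C)$-instance]
The sequence $(P_k,\ell_k,\pi_k^\star)_{k\le K}$ is an $(S,C)$-instance if there are numbers $\zeta_k$ with $\sum_k\zeta_k\le C$ and a partition of $[K]$ into at most $S$ intervals, called \emph{segments}, with the following property. On each segment $\pi_k^\star$ is constant, and there is one $\psi$ such that every $(P_k,\ell_k)$ in the segment is $\zeta_k$-close to $(\psi,\theta_k)$ for some $\theta_k$.
\end{definition}

The usual adversarial linear MDP with a fixed comparator is a $(1,0)$-instance. We may assume $\zeta_k\le3$. Indeed, if all $\zeta_k\ge1$ on a segment, the zero model achieves $\zeta_k=1$. Otherwise $\ip{\phi(s,a),\psi(\cdot)}$ has $\ell_1$ norm at most $2$, and every episode is $3$-close to $(\psi,0)$. For an interval $I$ we write $C_I=\sum_{k\in I}\zeta_k$.

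\section{Robust Base Algorithm}\label{sec:base}
The base algorithm will see a random subsequence of one segment, and that subsequence may depend on its own past behavior. We therefore analyze it in the following protocol.

\begin{definition}[$B$-admissible run]\label{def:run}
Fix $\psi$ and a reference kernel $P$ that satisfy the first inequality of \eqref{eq:close} with $\zeta=\zeta_0$. Before episode $t$, the learner announces a mixture $\nu_t$, its \emph{proposal}. The environment sees the history and $\nu_t$. It either ends the run or chooses $(P_t,\ell_t)$ that is $\zeta_t$-close to $(\psi,\theta_t)$ for some $\theta_t$ and some $\zeta_t\ge\zeta_0$. The learner then draws a policy from $\nu_t$ and executes it. The run is $B$-admissible if its length $T$ satisfies $T\le K$ and $\sum_{t\le T}\zeta_t\le B$ almost surely.
\end{definition}

In this section the budget $B\ge1$ is known.

\subsection{Solution Ideas}
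Let $n=dH$ and $\phi^\pi=(\E^{P,\pi}\phi(s_h,a_h))_{h\le H}\in\R^n$. For vectors with $H$ blocks of size $d$ we use the dual norms $\|x\|_{\infty,2}=\max_h\|x_h\|_2$ and $\|\theta\|_{1,2}=\sum_h\|\theta_h\|_2$. The kernels $P_t$ and $P$ are within total variation distance $\zeta_t$ at each step, so
\begin{equation}\label{eq:linear}
|f_t(\pi)-\ip{\phi^\pi,\theta_t}/H|\le H\zeta_t+\zeta_t\le 2H\zeta_t .
\end{equation}
We thus face a corrupted linear bandit on the unknown set $\{\phi^\pi\}$.

Suppose exponential weights has mean $\mu$ and covariance $\Sigma$. An error in the feedback biases the estimated loss of the comparator $x^\star$ in proportion to $\|x^\star-\mu\|_{\Sigma^{-1}}$, which can be large. Shrinking the cumulative loss produces negative regret proportional to the same norm, so it cancels any error of known size. The errors $\zeta_t$ are not known. However, $\otil(n)$ of the norms that arise during the run together dominate all the others. We mark those episodes, and shrink in each of them as if the whole budget $B$ were spent there.

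\subsection{Planning and Decomposition}
Write $\phi_{i,h}=\phi(s_{i,h},a_{i,h})$. In episode $t$, for a scalar or $\R^d$-valued function $g$ on $\calS_{h+1}$, define
\[
\Lambda_{t,h}=I+\sum_{i<t}\chi_{i,h}\phi_{i,h}\phi_{i,h}^\top,\qquad
\LS_hg=\Lambda_{t,h}^{-1}\sum_{i<t}\chi_{i,h}\phi_{i,h}\,g(s_{i,h+1})^\top,
\]
where $\chi_{i,h}=\min\{1,d/(B\|\phi_{i,h}\|_{\Lambda_{i,h}^{-1}})\}$ and $\LS_H=0$. Let $\epsilon=1/(dK)$, and let $[\cdot]_\epsilon$ round each entry to the nearest multiple of $\epsilon$. Rounding changes a $d\times d$ matrix or a $d$-vector by at most $1/(2K)$ in norm. Since $\Lambda_{t,h}\preceq KI$, the matrix $\Gamma_{t,h}=[\frac32\Lambda_{t,h}^{-1}]_\epsilon$ lies between $\Lambda_{t,h}^{-1}$ and $2\Lambda_{t,h}^{-1}$. For $s\in\calS_h$ the bonus is
\[
b_t(s,a)=\beta\|\phi(s,a)\|_{\Gamma_{t,h}}+2B/t,\qquad \beta=c_0d\sqrt{\log(nK)},
\]
where $c_0$ is a sufficiently large universal constant.

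Algorithm~\ref{alg:plan} runs optimistic value iteration \citep{jin2020} and estimates the feature and the uncertainty of the resulting policy. Its functions are stored through their coefficients.

\begin{algorithm}[ht]
\caption{$\Plan(\theta)$ in episode $t$, for $\|\theta\|_{1,2}=1$}\label{alg:plan}
\begin{enumerate}
\item For $h=H,\dots,1$ and $s\in\calS_h$, with ties broken in a fixed order, define
\begin{align*}
Q(s,a)&=\clip_{[-1,1]}\big(\phi(s,a)^\top[\theta_h+\LS_hV]_\epsilon-b_t(s,a)\big),\\
\pi(s)&=\textstyle\argmin_aQ(s,a),\qquad V(s)=Q(s,\pi(s)),\\
W(s)&=\clip_{[0,1]}\big(\phi(s,\pi(s))^\top[\LS_hW]_\epsilon+2b_t(s,\pi(s))\big),\\
F_h(s)&=\phi(s,\pi(s)),\qquad F_j(s)=\mathrm{Proj}\big([\LS_hF_j]_\epsilon^\top\phi(s,\pi(s))\big)\quad(j>h),
\end{align*}
where $\mathrm{Proj}$ is the projection onto the Euclidean unit ball.
\item Let $w=W(s_1)$ and $y_h=F_h(s_1)-5w\,\theta_h/\|\theta_h\|_2$, with $0/0=0$. Return $(\pi,y,w)$.
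\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:plan}
In a $B$-admissible run, with probability at least $1-\frac1{2K}$, every call of $\Plan$ in every episode $t\le T$ satisfies $\|y-\phi^\pi\|_{\infty,2}\le7w$, $\ip{y,\theta}\le\min_{\pi'}\ip{\phi^{\pi'},\theta}-\frac1K$, and
\begin{equation}\label{eq:width}
\frac1K\le w\le3\,\E^{P_t,\pi}\Big[\sum_hb_t(s_h,a_h)\Big]+H\zeta_t .
\end{equation}
\end{lemma}

The perceptron procedure $\Dec(x)$ turns a point $x\in\R^n$ into policies. It starts from $z=0$ and repeats the following step $M=81nK^2$ times. Call $(\pi,y,w)=\Plan(z/\|z\|_{1,2})$, with an arbitrary unit direction if $z=0$. If $\ip{z,y-x}>0$, stop and return the \emph{cut} $\{x':\ip{z,x'-x}\ge0\}$. Otherwise replace $z$ by $z+y-x$. If no cut is found, return the uniform mixture $\nu$ of the $M$ policies and the average $w$ of their widths.

\begin{lemma}\label{lem:dec}
Let $\|x\|_2\le3\sqrt n$. On the event of Lemma~\ref{lem:plan}, a returned cut contains $\phi^\pi+[-\epsilon,\epsilon]^n$ for every policy $\pi$. A returned pair $(\nu,w)$ satisfies $\|\phi^\nu-x\|_{\infty,2}\le8w$, and it satisfies \eqref{eq:width} with $\nu$ in place of $\pi$.
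\end{lemma}

Both lemmas are proved in Appendix~\ref{app:plan}.

\subsection{Algorithm: Exponential Weights with Cuts}
Algorithm~\ref{alg:base} is the base algorithm. Steps 1--3 prepare a proposal, which stays the same until the algorithm is given an episode.

\begin{algorithm}[ht]
\caption{$\Base(\kappa,B)$, for $\kappa\in(0,1]$ and $B\ge1$}\label{alg:base}
Let $D=n\log(2/\epsilon)$, $\delta=\epsilon/(300DK^2)$ and $\alpha=(2200n^2/\kappa+144\sqrt nHB)^{-1}$.\\
Start from $\lambda=0$, $\calK=[-2,2]^n$ and $\bar G=0$. For $t=1,2,\dots$:
\begin{enumerate}
\item Let $\mu,\Sigma$ be the mean and covariance of the density proportional to $e^{-\ip{\lambda,x}}$ on $\calK$. Using Lemma~\ref{lem:logconcave}(c), compute $\hmu,\hSig$ with $\|\hmu-\mu\|_{\Sigma^{-1}}\le\delta$ and $\Sigma/2\preceq\hSig\preceq\Sigma$.
\item Let $v_j=\hSig^{1/2}e_j/8$. Call $\Dec(\hmu\pm v_j)$ for $j\in[n]$. If some call returns a cut, intersect $\calK$ with it and go back to step 1. Otherwise the calls return $(\nu_{j,\pm},w_{j,\pm})$.
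\item Let $w_t$ be the largest of these widths, and let $j^*$ be its axis. Set $\rho_j=\frac1{2n}+\frac12\ind\{j=j^*\}$, and propose $\nu_t=\sum_j\rho_j(\nu_{j,+}+\nu_{j,-})/2$.
\item Let $G_t$ be the symmetric matrix with $(x,1)^\top G_t(x,1)=1+\|x-\hmu\|_{\hSig^{-1}}^2$. If $G_t\not\preceq\bar G$, \emph{mark} $t$ and add $G_t$ to $\bar G$. Set $\omega_t=96\sqrt{nd}\,w_t+24\sqrt nHB\,\ind\{t\text{ is marked}\}$.
\item Draw $j\sim\rho$ and a uniform sign $\xi$. Execute $\nu_{j,\xi}$, observe $L_t$, and update
\[
\hat\theta_t=\frac{8\xi L_t}{\rho_j}\hSig^{-1/2}e_j,\qquad \lambda\leftarrow(1-3\alpha\omega_t)\lambda+\alpha\hat\theta_t .
\]
If $\|\lambda\|_1>4D/\epsilon$, scale $\lambda$ down to this norm. Store the trajectory.
\end{enumerate}
If an episode needs more than $130D/\epsilon$ cuts, or step 1 returns no positive definite matrix within its time bound, stop learning and propose a fixed policy from then on.
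\end{algorithm}

The safeguard in the last line makes the running time $\poly(d,H,A,K)$ on every input, including runs that are not admissible. The regret analysis is in Appendix~\ref{app:base}.

\begin{theorem}\label{thm:base}
In any $B$-admissible run and for any fixed policy $\pi^\star$, $\Base(\kappa,B)$ satisfies
\[
\E\sum_{t\le T}\big(f_t(\nu_t)-f_t(\pi^\star)\big)\le\kappa\,\E[T]+\otil\Big(\frac{d^7H^5}{\kappa}+d^3H^{7/2}B\Big).
\]
\end{theorem}

\section{Parameter-Free Algorithm}\label{sec:meta}
From here on we use the base algorithm only through Theorem~\ref{thm:base}. Let
\[
J=\lceil\log_2K\rceil+3,\qquad \calG=\{1,2,4,\dots,2^{J-1}\},\qquad \bar q=\frac1{2J^3},\qquad \eta_0=\sqrt{d^7H^5/K}.
\]
The set of \emph{rates} is $\calH=\{\eta_0,2\eta_0,4\eta_0,\dots\}\cap(0,\bar q/2]$, and it has at most $J$ elements. If it is empty, our regret bound holds for any learner. For an interval $I$, let $c_I$ be the smallest element of $\calG$ that is at least $C_I$. It exists because $C_I\le3K$, and $c_I\le2C_I+1$. Let $\calF_k$ be the history up to the end of episode $k$. Stopping times refer to this filtration.

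\subsection{Learning from Occasional Feedback}\label{sec:stab}
The learner $\Stab(\eta,c)$ is built to be selected only occasionally. In episode $k$ it is told the probability $q_k\ge\eta/2$ with which it will be selected. It computes the level $i=\lceil\log_2(1/q_k)\rceil$ and announces the proposal $\nu_k$ of its $i$-th copy of the base algorithm, which is
\[
\Base(\kappa_i,B_i)\qquad\text{with}\qquad \kappa_i=2^i\eta/4,\qquad B_i=2^{1-i}c+3\log K .
\]
If it is selected, it gives the episode to that copy with probability $2^{-i}/q_k$. With the remaining probability it executes $\nu_k$ and updates no copy.

\begin{lemma}\label{lem:stab}
There are $U=\otil(d^7H^5)$ and $U'=\otil(d^3H^{7/2})$, with $U\ge\log K$, for which the following holds. Let $I$ be an interval inside one segment, let $\eta\in\calH$, and start $\Stab(\eta,c_I)$ at the first episode of $I$. For every stopping time $\sigma$, conditionally on the history before $I$,
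\[
\E\sum_{k\in I,\,k\le\sigma}\Big(f_k(\nu_k)-f_k(\pi_k^\star)-\frac\eta{q_k}\Big)\le\frac U\eta+U'C_I .
\]
\end{lemma}

\subsection{The Main Learner and the Probes}
The full algorithm runs Algorithm~\ref{alg:epoch} with $\eta=\eta_0$. Whenever an epoch ends, it discards all state and starts a new epoch with $\eta$ doubled. The epoch with the largest rate has no probes and never ends early. Within an epoch we number the episodes from $1$. A \emph{block} of length $l\in\calG$ is an interval $\{(i-1)l+1,\dots,il\}$. Every interval of episodes is a disjoint union of at most $2J$ blocks.

\begin{algorithm}[ht]
\caption{One epoch with rate $\eta$}\label{alg:epoch}
\textbf{Streams.} For each $(l,c)\in\calG^2$, a \emph{stream} runs a fresh $\Stab(\eta,c)$ on every block of length $l$. Let $p_1$ be uniform on the $J^2$ streams.\\
\textbf{Probes.} For each $(l,c,\eta')\in\calG^2\times\calH$ with $\eta'>\eta$, reserve a window of length $\bar q$ in $[\frac12,1)$, disjoint from the other windows. For each block of length $l$, toss in advance an independent coin with success probability $\eta/\eta'$. On success, a \emph{probe} of type $(l,c,\eta')$ occupies the window during that block. It runs a fresh $\Stab(\eta',c)$ and starts with selection probability $2\eta'$.\\
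For $k=1,2,\dots$:
\begin{enumerate}
\item Set $q_{k,j}=p_{k,j}/2$ for each stream $j$. Tell every stream and every live probe $j$ its probability $q_{k,j}$, and receive its proposal $\nu_{k,j}$. The \emph{main proposal} is $\bar\nu_k=\sum_{\text{streams }j}p_{k,j}\nu_{k,j}$.
\item Split $[0,\frac12)$ among the streams into intervals of lengths $q_{k,j}$. Give each live probe the first $q_{k,j}$ of its window. Draw $u_k$ uniformly from $[0,1)$ and select its owner. If there is no owner, execute $\bar\nu_k$ and update no copy. Let $\ind_{k,j}$ indicate that $j$ was selected.
\item For each stream let $g_{k,j}=(L_k\ind_{k,j}-\eta)/q_{k,j}$. Let $p_{k+1}$ be the relative entropy projection of the distribution proportional to $p_{k,j}e^{-\eta g_{k,j}}$ onto $\{p:p_j\ge\eta\text{ for all }j\}$.
\item Let $\hat L_k=2L_k\ind\{u_k<\frac12\}$. For each live probe $j$, with rate $\eta'$, set
\[
\tilde q=q_{k,j}+\eta'\big(q_{k,j}\hat L_k-L_k\ind_{k,j}+10\eta'\big),\qquad q_{k+1,j}=\clip_{[2\eta',\bar q]}(\tilde q),
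\]
and record the \emph{overflow} $o_{k,j}=(\tilde q-\bar q)_+/\eta'$.
\item End the epoch if the total overflow so far is at least $30J^3\eta K$.
\end{enumerate}
\end{algorithm}

One can read $q_{k,j}/\eta'$ as the wealth of a probe. It grows when the probe loses less than the main proposal. Wealth above the cap is set aside as overflow and cannot be lost later.

In the next three lemmas, expectations are conditional on the history before the epoch. Let $\tau$ be the last episode of the epoch and $O$ the total overflow up to $\tau$. For the analysis we imagine that the epoch keeps running until the $K$ episodes are used up, and we include all its coins in $\calF_0$. For an interval $I$ and a stopping time $\sigma$, define
\[
X_I(\sigma)=\sum_{k\in I,\,k\le\sigma}\big(f_k(\bar\nu_k)-f_k(\pi_k^\star)\big).
\]

\begin{lemma}[Main learner]\label{lem:main}
For every block $I$ inside one segment and every stopping time $\sigma$,
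\[
\E[X_I(\sigma)\mid\calF_{\min I-1}]\le2J^3\eta|I|+2U/\eta+U'C_I .
\]
\end{lemma}

\begin{lemma}[Probes]\label{lem:probe}
\textup{(a)} $\E\sum_{k\le\tau}(f_k(\pi_k)-f_k(\bar\nu_k))\le13J^3\eta K-\E[O]$.

\textup{(b)} Let $I$ be a block inside one segment, and let $\eta'>\eta$ be a rate. Write $\E_1$ for expectation given that the probe of type $(|I|,c_I,\eta')$ on $I$ is launched, and $O_I$ for its overflow up to $\tau$. Then
\[
\E_1[X_I(\tau)]\le\E_1[O_I]/\bar q+2U/\eta'+U'C_I .
\]
\end{lemma}

Summing Lemma~\ref{lem:main} over blocks gives a term $SU/\eta$, which is too large when $\eta$ is small. The key step replaces $\eta$ in this term by any other rate. The reason is that the main learner does not depend on the probes. If it had large regret, a random sample of fast probes would produce enough overflow to end the epoch.

\begin{lemma}\label{lem:key}
For every $\eta^\star\in\calH$,
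\[
\E\sum_{k\le\tau}\big(f_k(\bar\nu_k)-f_k(\pi_k^\star)\big)\le2J^3\eta K+\otil\big(\eta^\star K+SU/\eta^\star+U'C\big).
\]
\end{lemma}

\subsection{Regret Guarantee}
By Lemma~\ref{lem:probe}(a), the overflow of a completed epoch pays for the terms of order $\eta K$ in the next one. This gives the main theorem. All proofs for this section are in Appendix~\ref{app:meta}.

\begin{theorem}\label{thm:main}
The algorithm of this section takes only $d,H,K$ and the features as input, and runs in time $\poly(d,H,A,K)$. For all $S\ge1$ and $C\ge0$, on every $(S,C)$-instance,
\[
\calR_K\le\otil\big(\sqrt{d^7H^7SK}+d^3H^{9/2}C\big).
\]
\end{theorem}

In particular, a $\zeta$-misspecified linear MDP with unknown $\zeta$ costs an additional $\otil(d^3H^{9/2}\zeta K)$. Since the theorem holds for all partitions at once, it also covers gradual drift.

\begin{corollary}\label{cor:drift}
Suppose each episode is an exactly linear MDP and the comparator changes at most $S-1$ times. Let $\Delta=\sum_{k<K}\sup_{s,a}\|P_{k+1}(\cdot|s,a)-P_k(\cdot|s,a)\|_1$. For arbitrary linear losses, the same algorithm has $\calR_K\le\poly(d,H)\cdot\otil(\sqrt{SK}+\Delta^{1/3}K^{2/3})$.
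\end{corollary}

\begin{proposition}\label{prop:lower}
Let $1\le S\le K$ and $0\le C\le K$. For every learner there is an $(S,C)$-instance with $d=H=A=2$ and a constant comparator on which $\calR_K=\Omega(\sqrt{SK}+C)$.
\end{proposition}

\section{Conclusion}
The $\sqrt K$ guarantee for adversarial linear MDPs extends to changing transitions, changing comparators and corruption. The resulting rate $\sqrt{SK}+C$ is optimal up to logarithms, and it is attained in polynomial time without knowing $S$ or $C$. We do not claim that the powers of $d$ and $H$ are optimal. They come entirely from Theorem~\ref{thm:base}, so a sharper base algorithm would improve them directly. Our bounds hold in expectation, and we leave high-probability bounds open.

\appendix
\section{Omitted Details in Section~\ref{sec:base}}
\subsection{Planning and Decomposition}\label{app:plan}
Write $Pg(s,a)=\E_{s'\sim P(\cdot|s,a)}g(s')$, with $Pg=0$ on the last layer.

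\begin{proof}[Proof of Lemma~\ref{lem:plan}]
\emph{Regression.} Fix $h<H$ and $g:\calS_{h+1}\to[-1,1]$. The vector $\psi_g=\sum_{s'}\psi(s')g(s')$ has norm at most $\sqrt d$. We can write $g(s_{i,h+1})=\phi_{i,h}^\top\psi_g+\Delta_i+N_i$, where $|\Delta_i|\le\zeta_i$ and $N_i$ is conditionally centered and $1$-sub-Gaussian. Apply Lemma~\ref{lem:self} to the vectors $\sqrt{\chi_{i,h}}\phi_{i,h}$ and the noise $\sqrt{\chi_{i,h}}N_i$. With probability at least $1-\delta'$, for all $t\le T$,
\begin{align*}
\|\LS_hg-\psi_g\|_{\Lambda_{t,h}}
&\le\sqrt d+\sum_{i<t}\zeta_i\chi_{i,h}\|\phi_{i,h}\|_{\Lambda_{i,h}^{-1}}+\Big\|\sum_{i<t}\chi_{i,h}\phi_{i,h}N_i\Big\|_{\Lambda_{t,h}^{-1}}\\
&\le2d+\sqrt{d\log K+2\log(1/\delta')} .
\end{align*}
Here we used $\chi_{i,h}\|\phi_{i,h}\|_{\Lambda_{i,h}^{-1}}\le d/B$ and $\sum_i\zeta_i\le B$.

On a given layer, each of $V,W,F_j$ is determined by $t$ and by $O(d^2)$ multiples of $\epsilon$ of absolute value at most $K+1$. So these functions lie in a fixed class of log-cardinality $O(d^2\log(nK))$, whatever the input $\theta$. Take a union bound over the layers and this class. For $F_j$, apply the bound to $\ip{u,F_j}$ with $u$ in a $\frac12$-net of the unit sphere; the net has at most $5^d$ points and costs a factor $2$.

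Replacing $\phi^\top\psi_g$ by $Pg$ costs at most $\zeta_0$, also for $F_j$ in Euclidean norm, and $\zeta_0\le B/t$ because $t\zeta_0\le\sum_{i\le t}\zeta_i$. Rounding costs at most $1/(2K)\le B/t$. So if $c_0$ is large enough, the following holds with probability at least $1-\frac1{2K}$. In every call and at every $(s,a)$, the three rounded linear predictions in Algorithm~\ref{alg:plan} are within $b_t(s,a)$ of $\phi^\top\theta_h+PV$, $PW$ and $PF_j$, respectively. For each $t$, this event depends only on the data collected before episode $t$.

\emph{Induction.} Let $V^\pi$ and $V^\star$ be the value of $\pi$ and the optimal value for the kernel $P$ and the losses $\phi^\top\theta_h$. All values and action values for these losses lie in $[-1,1]$. Backward induction gives $V\le V^\star\le V^\pi$. Evaluating $b_t$ and $P$ at $(s,\pi(s))$, we also have
\begin{equation}\label{eq:W}
\min\{1,b_t+PW\}\le W(s)\le3b_t+PW .
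\end{equation}
Let $\phi_j^\pi(s)$ be the expected layer-$j$ feature of $\pi$ from $s$. Clipping and projection are nonexpansive, so
\begin{align*}
(V^\pi-V)(s)&\le\min\{2,\ 2b_t+P(V^\pi-V)\},\\
\|F_j(s)-\phi^\pi_j(s)\|_2&\le\min\{2,\ b_t+P\|F_j-\phi_j^\pi\|_2\}\qquad(j>h),
\end{align*}
and $F_h=\phi_h^\pi$ on $\calS_h$. By \eqref{eq:W} and induction, both left-hand sides are at most $2W(s)$.

At $s_1$ this gives $\|y-\phi^\pi\|_{\infty,2}\le2w+5w$ and
\[
\ip{y,\theta}\le V^\pi(s_1)+2w-5w\le V(s_1)-w\le V^\star(s_1)-w .
\]
By \eqref{eq:W}, $w\ge\min\{1,2B/t\}\ge1/K$. Finally, $PW\le P_tW+\zeta_t$ because $W$ takes values in $[0,1]$. Unrolling the upper bound in \eqref{eq:W} under $P_t$ proves \eqref{eq:width}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
A point $x'\in\phi^\pi+[-\epsilon,\epsilon]^n$ has $\|x'-\phi^\pi\|_{\infty,2}\le1/K$. If a cut is returned, Lemma~\ref{lem:plan} therefore gives $\ip{z,x'}\ge\ip{z,y}>\ip{z,x}$.

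Otherwise each step increases $\|z\|_2^2$ by at most $\|y-x\|_2^2\le(6\sqrt H+3\sqrt n)^2\le81n$. The average of the $M$ points $y$ is then within $\|z\|_2/M\le1/K$ of $x$. Averaging the bounds of Lemma~\ref{lem:plan} gives \eqref{eq:width} and $\|\phi^\nu-x\|_{\infty,2}\le7w+1/K\le8w$.
\end{proof}

\subsection{Regret Analysis}\label{app:base}
We prove Theorem~\ref{thm:base}. End the run before the first episode for which the regression event above or a moment estimate fails. This is decided before that episode's policy is drawn. There are at most $131KD/\epsilon$ moment estimates, so a failure has probability at most $1/K$, and the discarded episodes contribute at most $1$ to the expected regret. From now on $T$ is the length of the shortened run. We write $\E_t$ for expectation given everything before the draw in episode $t$.

\subsubsection{The potential}
Let $x^\star=\phi^{\pi^\star}$. By Lemma~\ref{lem:dec}, $\calK$ always contains $x^\star+[-\epsilon,\epsilon]^n$. That lemma applies because every queried point $x$ has $\|x-\mu\|_{\Sigma^{-1}}\le\frac18+\delta\le\frac14$, and so $\|x\|_2\le3\sqrt n$. Define the convex function
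\[
\Phi(\lambda)=\log\Big((2\epsilon)^{-n}\int_\calK e^{-\ip{\lambda,x-x^\star}}\,dx\Big).
\]
It satisfies
\begin{equation}\label{eq:range}
\max\{0,\ \epsilon\|\lambda\|_1/2-D\}\le\Phi(\lambda)\le D+3\|\lambda\|_1 .
\end{equation}
The upper bound uses $\calK\subseteq[-2,2]^n$. Nonnegativity is Jensen's inequality on the small cube. On a $4^{-n}$ fraction of that cube the exponent is at least $\epsilon\|\lambda\|_1/2$, and $n\log4\le D$, which gives the other lower bound. By Lemma~\ref{lem:logconcave}(b),
\begin{equation}\label{eq:step}
\Phi(\lambda+u)\le\Phi(\lambda)-\ip{u,\mu-x^\star}+\|u\|_\Sigma^2\qquad\text{if }\|u\|_\Sigma\le\tfrac12 .
\end{equation}
We record four consequences.
\begin{enumerate}[label=(\roman*)]
\item \emph{Scaling down does not increase $\Phi$.} If $\|\lambda\|_1>4D/\epsilon$, then $\Phi(\lambda)\ge D\ge\Phi(0)$, and convexity applies.
\item \emph{The safeguard is not triggered.} By Lemma~\ref{lem:logconcave}(a), each cut removes at least $1/e-1/4>0.1$ of the mass, so it lowers $\Phi$ by at least $0.1$. By \eqref{eq:range}, $0\le\Phi\le13D/\epsilon$.
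\item \emph{The potential bounds the distance to $x^\star$.} In \eqref{eq:step}, take $u$ in the direction $\Sigma^{-1}(\mu-x^\star)$ with $\|u\|_\Sigma=\frac12$. Since $\Phi\ge0$, we get $\|x^\star-\mu\|_{\Sigma^{-1}}\le2\Phi(\lambda)+\frac12$. Let $\Phi_t$ be the potential after the cuts of episode $t$. Then
\begin{equation}\label{eq:r}
r_t:=\big(1+\|x^\star-\hmu\|^2_{\hSig^{-1}}\big)^{1/2}\le3(\Phi_t+1).
\end{equation}
\item \emph{There are $O(n\log(nK))$ marks.} Let $\|u\|_\Sigma=\frac12$, and choose its sign so that $\ip{u,\mu-x^\star}\ge0$. By \eqref{eq:range} and \eqref{eq:step}, $\epsilon\|\lambda+u\|_1/2\le D+13D/\epsilon+\frac14$, so $\|u\|_1\le\poly(n,K)$. Hence $\Sigma^{-1}$ and $G_t$ have norm at most $\poly(n,K)$. Also $\operatorname{tr}G_t^{-1}=\operatorname{tr}\hSig+\|\hmu\|_2^2+1\le14n$. So from the first mark on, $I/(14n)\preceq\bar G\preceq\poly(n,K)I$. Every later mark at least doubles $\det\bar G$.
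\end{enumerate}

\subsubsection{Bounding the bias}
Let $\vartheta=\theta_t/H$, so that $\|\vartheta\|_{1,2}\le\sqrt d$, and let $\varepsilon_t=8\sqrt d\,w_t+2H\zeta_t$. By \eqref{eq:linear} and Lemma~\ref{lem:dec},
\[
|f_t(\nu_{j,\pm})-\ip{\hmu\pm v_j,\vartheta}|\le\varepsilon_t,\qquad |f_t(\pi^\star)-\ip{x^\star,\vartheta}|\le\varepsilon_t .
\]
Also $|\ip{\hmu-\mu,\vartheta}|\le\varepsilon_t$, because $\|\hmu-\mu\|_2\le2\sqrt n\delta\le1/K\le w_t$. The estimator satisfies $\ip{v_j,\E_t\hat\theta_t}=\frac12(f_t(\nu_{j,+})-f_t(\nu_{j,-}))$, which is within $\varepsilon_t$ of $\ip{v_j,\vartheta}$. Thus $\|\E_t\hat\theta_t-\vartheta\|_{\hSig}\le8\sqrt n\,\varepsilon_t$. Since $\|\mu-x^\star\|_{\hSig^{-1}}\le r_t+\frac18$ and $r_t\ge1$,
\[
f_t(\nu_t)-f_t(\pi^\star)\le\ip{\mu-x^\star,\vartheta}+3\varepsilon_t\le\ip{\mu-x^\star,\E_t\hat\theta_t}+12\sqrt n\,\varepsilon_tr_t .
\]
After step 4 we have $G_t\preceq\bar G$, so $r_t\le\sum_{i\le T\text{ marked}}r_i$. Therefore $\sum_t\zeta_tr_t\le B\sum_{i\le T\text{ marked}}r_i$, and $\sum_t12\sqrt n\,\varepsilon_tr_t\le\sum_t\omega_tr_t$ on every sample path. Writing $\mu_t$ for the mean in episode $t$, we conclude that
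\begin{equation}\label{eq:bias}
\E\sum_{t\le T}\big(f_t(\nu_t)-f_t(\pi^\star)\big)\le\E\sum_{t\le T}\big(\ip{\mu_t-x^\star,\hat\theta_t}+\omega_tr_t\big).
\end{equation}

\subsubsection{Bounding the exponential weights regret}
Let $\gamma=3\alpha\omega_t$. Since $w_t\le1$, the choice of $\alpha$ gives $\gamma\le\frac12$. We have $\|\hat\theta_t\|_\Sigma\le16\sqrt2\,n\le23n$, so $u=\alpha\hat\theta_t/(1-\gamma)$ satisfies $\|u\|_\Sigma\le\frac12$. The update before scaling is $(1-\gamma)(\lambda+u)$. Let $\Phi_t^+\ge0$ be the potential after step 5. By convexity, \eqref{eq:step} and (i),
\[
\Phi_t^+\le(1-\gamma)\Phi_t-\alpha\ip{\mu_t-x^\star,\hat\theta_t}+1058\alpha^2n^2+\gamma D .
\]
By \eqref{eq:r}, $\alpha\omega_tr_t\le\gamma(\Phi_t+1)$. Since $1058\alpha n^2\le\kappa/2$, it follows that
\[
\ip{\mu_t-x^\star,\hat\theta_t}+\omega_tr_t\le\frac{\Phi_t-\Phi_t^+}\alpha+\frac\kappa2+3(D+1)\omega_t .
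\]
Cuts only lower the potential, so $\Phi_{t+1}\le\Phi_t^+$ and $\Phi_1\le D$. Hence the right-hand side of \eqref{eq:bias} is at most
\begin{equation}\label{eq:ew}
\frac D\alpha+\frac\kappa2\E[T]+3(D+1)\,\E\sum_{t\le T}\omega_t .
\end{equation}

\subsubsection{Bounding the bonus and finishing up}
Fix $h$ and let $m_t=\|\phi_{t,h}\|_{\Lambda_{t,h}^{-1}}$. By Lemma~\ref{lem:self}, $\sum_t\chi_{t,h}m_t^2=\otil(d)$. By Cauchy--Schwarz, the episodes with $\chi_{t,h}=1$ contribute $\otil(\sqrt{dT})$ to $\sum_tm_t$. In the others $m_t=\frac Bd\chi_{t,h}m_t^2$, so they contribute $\otil(B)$. Thus
\[
\sum_{t\le T}\sum_hb_t(s_{t,h},a_{t,h})=\otil\big(d^{3/2}H\sqrt T+dHB\big).
\]
The mixture with the largest width is executed with probability at least $\frac14$. So \eqref{eq:width} gives $w_t\le12\,\E_t\sum_hb_t(s_{t,h},a_{t,h})+H\zeta_t$. Together with (iv), the last term of \eqref{eq:ew} is
\[
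\otil\Big(n\sqrt{nd}\,\big(d^{3/2}H\sqrt{\E[T]}+dHB\big)+n^{5/2}HB\Big)=\otil\Big(\sqrt{d^7H^5\,\E[T]}+d^3H^{7/2}B\Big).
\]
By AM--GM, the square-root term is at most $\frac\kappa2\E[T]+\otil(d^7H^5/\kappa)$. Finally, $D/\alpha=\otil(n^3/\kappa+n^{3/2}HB)$. This proves Theorem~\ref{thm:base}.\qed

\section{Omitted Details in Section~\ref{sec:meta}}\label{app:meta}
Here $\E_k$ denotes expectation given $\calF_{k-1}$ and all proposals for episode $k$. For a stopping time $\sigma$, the event $\{k\le\sigma\}$ belongs to $\calF_{k-1}$.

\subsection{Occasional Feedback}
\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $i_k$ be the level in episode $k$. Then $2^{i_k}<2/q_k\le4/\eta$. So there are $O(\log K)$ possible levels, each has $\kappa_i\le1$, and $\kappa_{i_k}\le\eta/q_k$.

Fix a level $i$, and let $Y_k$ indicate that copy $i$ is given episode $k$. Then $\E_kY_k=2^{-i}\ind\{i_k=i\}$. As $\zeta_k\le3$, we have $\E_ke^{\zeta_kY_k/3}\le\exp(2^{1-i}\zeta_k/3)$. By Markov's inequality, $\sum_{k\in I}\zeta_kY_k\le B_i$ with probability at least $1-1/K$.

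Consider the episodes $k\in I$, $k\le\sigma$, that are given to copy $i$, and stop before the first one that would exceed the budget $B_i$. They form a $B_i$-admissible run. Indeed, $Y_k$ is decided before the copy draws its policy, and the reference kernel can be taken to be a $P_k$ with the smallest $\zeta_k$ in $I$. The episodes omitted by stopping contribute at most $1$ to the expected regret. Let $N_i$ be the number of $k\in I$, $k\le\sigma$, with $i_k=i$. The run has expected length at most $2^{-i}\E[N_i]$, so Theorem~\ref{thm:base} gives
\begin{align*}
\E\sum_{k\in I,\,k\le\sigma}\ind\{i_k=i\}\big(f_k(\nu_k)-f_k(\pi^\star_k)\big)
&=2^i\,\E\sum_{k\in I,\,k\le\sigma}Y_k\big(f_k(\nu_k)-f_k(\pi_k^\star)\big)\\
&\le\kappa_i\E[N_i]+2^i\,\otil\big(d^7H^5/\kappa_i+d^3H^{7/2}B_i\big).
\end{align*}
Now $2^i/\kappa_i=4/\eta$ and $2^iB_i\le4C_I+2+12\log(K)/\eta$. Sum over $i$, and use $\sum_i\kappa_iN_i\le\sum_{k\in I,k\le\sigma}\eta/q_k$.
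\end{proof}

\subsection{The Main Learner}
\begin{proof}[Proof of Lemma~\ref{lem:main}]
There are $m=J^2\ge16$ streams, and $m\eta\le1$. Let $j$ be the stream $(|I|,c_I)$, and let $p^\star=(1-m\eta)e_j+\eta\mathbf 1$. Every stream $i$ has $q_{k,i}\ge\eta/2$, so $g_{k,i}\ge-2$. The Pythagorean inequality for relative entropy, together with $e^{-x}\le1-x+x^2$ for $x\ge-1$, gives
\[
\ip{p_k-p^\star,g_k}\le\frac{\KL(p^\star\|p_k)-\KL(p^\star\|p_{k+1})}\eta+\eta\sum_ip_{k,i}g_{k,i}^2 .
\]
We have $\E_kg_{k,i}=f_k(\nu_{k,i})-\eta/q_{k,i}\in[-2,1]$. Consequently
\[
\E_k\ip{p_k,g_k}=f_k(\bar\nu_k)-2m\eta,\qquad
\E_k\ip{p^\star,g_k}\le\E_kg_{k,j}+3m\eta,\qquad
\E_k\sum_ip_{k,i}g_{k,i}^2\le2m+4 .
\]
Also $\KL(p^\star\|p_k)\le\log(1/\eta)\le U$ for every $k$, and $7m+4\le2J^3$. Summing, conditionally on $\calF_{\min I-1}$,
\[
\E\sum_{k\in I,\,k\le\sigma}\Big(f_k(\bar\nu_k)-f_k(\nu_{k,j})+\frac\eta{q_{k,j}}\Big)\le\frac U\eta+2J^3\eta|I| .
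\]
Stream $j$ starts a fresh $\Stab(\eta,c_I)$ on $I$. Adding Lemma~\ref{lem:stab} finishes the proof.
\end{proof}

\subsection{The Probes}
\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Consider a live probe with rate $\eta'$, and drop its index. Let $a_k=f_k(\bar\nu_k)-f_k(\nu_k)$ be its advantage over the main proposal. Then $\E_k[q_k\hat L_k-L_k\ind_k]=q_ka_k$.

(a) Let $o_k^-=(2\eta'-\tilde q)_+/\eta'$. It is at most $1$, and it is nonzero only if the probe is selected while $q_k<3\eta'$. So $\E_ko_k^-\le3\eta'$. The update reads
\[
(q_{k+1}-q_k)/\eta'=q_k\hat L_k-L_k\ind_k+10\eta'-o_k+o_k^- .
\]
Sum this over the life of the probe up to $\tau$. The left-hand side sums to a nonnegative number, because the probe starts at its lowest possible value. Hence $\E\sum_kq_ka_k\ge\E\sum_k(o_k-13\eta')$.

A window with rate $\eta'$ is occupied for at most $K\eta/\eta'$ episodes in expectation, and there are at most $J^3$ windows. The claim follows because $\E_kf_k(\pi_k)$ equals $f_k(\bar\nu_k)$ minus the sum of $q_ka_k$ over the live probes.

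(b) Write $\tilde q=q_k(1+z+z')$, where
\[
z=\eta'(\hat L_k-L_k\ind_k/q_k)\ge-\tfrac12,\qquad z'=10\eta'^2/q_k\in[0,\tfrac14].
\]
Since $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, we have $\log(1+z+z')\ge z-2z^2+z'/2$. Moreover $\E_kz=\eta'a_k$ and $\E_kz^2\le\eta'^2(2+1/q_k)\le2\eta'^2/q_k$. Clipping gives $\log q_{k+1}\ge\log\tilde q-\eta'o_k/\bar q$. Therefore
\[
\E_k\log\frac{q_{k+1}}{q_k}\ge\eta'\Big(a_k+\frac{\eta'}{q_k}-\frac{\E_ko_k}{\bar q}\Big).
\]
Over $k\in I$, $k\le\tau$, the logarithms sum to at most $\log(1/\eta')\le U$. So
\[
\E_1\sum_{k\in I,\,k\le\tau}\Big(a_k+\frac{\eta'}{q_k}\Big)\le\frac{\E_1[O_I]}{\bar q}+\frac U{\eta'} .
\]
Adding Lemma~\ref{lem:stab} for this probe proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Partition the episodes that remain at the start of the epoch into at most $2JS$ blocks, each inside one segment. We must bound $\sum_I\E[X_I(\tau)]$ over these blocks. If $\eta^\star\le\eta$, summing Lemma~\ref{lem:main} suffices. So assume $\eta^\star>\eta$, and put $p=\eta/\eta^\star$.

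Fix a block $I$ of the partition. Let $Z$ be the coin of the probe of type $(|I|,c_I,\eta^\star)$ on $I$, and let $\E_0,\E_1$ denote expectations given $Z=0$ and $Z=1$. Let $\tau'$ be the episode at which the epoch would end if the overflow of this one probe were not counted. This is a stopping time. Overflow is nonnegative, so $\tau'\ge\tau$. Equality holds if $Z=0$, and also if $\tau$ precedes $I$.

The streams evolve only through their own randomness and the episodes with $u_k<\frac12$. Any other probe uses, in addition, only its own randomness and the episodes in which it is selected. The event that it is selected depends only on $u_k$ and its own state. Since $(P_k,\ell_k)$ is fixed in advance, the joint law of the streams and of all the other probes does not depend on $Z$. The variable $X_I(\tau')$ is a function of these, so
\[
\E_0[X_I(\tau)]=\E_0[X_I(\tau')]=\E_1[X_I(\tau')].
\]
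It follows that
\begin{equation}\label{eq:couple}
\E[X_I(\tau)]=\E_1[X_I(\tau)]+(1-p)\,\E_1[X_I(\tau')-X_I(\tau)].
\end{equation}

The difference in \eqref{eq:couple} vanishes unless $\tau\in I$. On the event $\{\tau=k\}$ with $k\in I$, split the part of $I$ after $k$ into at most $2J$ blocks. Apply Lemma~\ref{lem:main} to each of them with $\sigma=\tau'$. Since $\Pr(\tau\in I\mid Z=1)\le\Pr(\tau\in I)/p$, we obtain
\[
\E_1[X_I(\tau')-X_I(\tau)]\le2J^3\eta|I|+U'C_I+\frac{4JU}{\eta}\cdot\frac{\Pr(\tau\in I)}p .
\]

For the first term of \eqref{eq:couple} we use Lemma~\ref{lem:probe}(b). Setting $O_I=0$ when $Z=0$, we have $\E_1[O_I]=\E[O_I]/p$. In one episode a probe overflows by at most $2\bar q+10\eta'\le7\bar q$, so all probes together overflow by at most $4$. By the stopping rule and $\eta K\ge1$,
\[
\sum_IO_I\le O\le30J^3\eta K+4\le31J^3\eta K .
\]
Summing \eqref{eq:couple} over the blocks now gives
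\[
\sum_I\E[X_I(\tau)]\le2J^3\eta K+\frac{31J^3\eta K}{p\bar q}+\frac{4JU}{\eta p}+\frac{4JSU}{\eta^\star}+2U'C .
\]
The second term equals $62J^6\eta^\star K$. The third equals $4JU\eta^\star/\eta^2$, which is $\otil(\eta^\star K)$ because $\eta^2\ge d^7H^5/K$.
\end{proof}

\subsection{Final Steps}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\sqrt S\eta_0>\bar q/2$, then $\calR_K\le HK\le4J^3\sqrt{d^7H^7SK}$ and we are done. Otherwise choose $\eta^\star\in\calH$ with $\eta^\star\le\sqrt S\eta_0<2\eta^\star$. The last term in Lemma~\ref{lem:key} is then at most some
\[
R=\otil\big(\sqrt{d^7H^5SK}+d^3H^{7/2}C\big).
\]
Let $\eta_e=2^e\eta_0$, and let $Q_e$ be the probability that the epoch with rate $\eta_e$ starts. If the next epoch starts, the overflow of this one is at least $30J^3\eta_eK=15J^3\eta_{e+1}K$. By Lemmas~\ref{lem:probe}(a) and~\ref{lem:key}, the epoch contributes to $\calR_K/H$ at most
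\[
Q_e\big(R+15J^3\eta_eK\big)-Q_{e+1}\cdot15J^3\eta_{e+1}K .
\]
There are at most $J$ epochs, and the terms in $\eta_eK$ telescope. Hence $\calR_K/H\le JR+15J^3\eta_0K$, which is the stated bound. At any time $O(J^4)$ copies of the base algorithm exist, and each takes polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:drift}]
The case $\Delta=0$ is Theorem~\ref{thm:main}. Otherwise, cut $[K]$ at the changes of the comparator and after every $l=\lceil(K/\Delta)^{2/3}\rceil$ episodes. On each piece use the $\psi$ of its first episode. Then $\zeta_k$ is zero in that episode, and in the others it is at most the variation of the kernel within the piece. So we have at most $S+K/l$ segments and total error at most $(l-1)\Delta$. Both $K/\sqrt l$ and $(l-1)\Delta$ are at most $\Delta^{1/3}K^{2/3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\calS_2=\{x_1,\dots,x_K\}$, $\phi(s_1,a)=e_1$ and $\phi(x_i,a)=e_a$ for $a\in\{1,2\}$. The first layer has no loss. The kernel that always moves to $x_i$ is linear, with $\psi(x_j)=\ind\{j=i\}e_1$.

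First take $S$ segments, each of length at least $\lfloor K/S\rfloor$, and move to $x_i$ in segment $i$. By \citet[Theorem~5.1]{auer2002}, for every $T$ there is a distribution on $T$-round two-armed loss sequences under which every learner has expected regret at least $\sqrt T/20$. Draw the losses of the segments independently from such distributions. One policy plays the best arm of segment $i$ at $x_i$ for all $i$, and the expected regret against it is $\Omega(\sqrt{SK})$.

Second, in each episode $k\le\lfloor C/2\rfloor$, move to $x_k$ and draw $\theta_{k,2}$ uniformly from $\{e_1,e_2\}$. In later episodes move to $x_K$ and charge no loss. This is a $(1,C)$-instance. One policy has zero loss, while the learner loses $\lfloor C/2\rfloor/2$ in expectation.

In each construction some realization attains the expectation. The larger of the two bounds proves the claim.
\end{proof}

\section{Auxiliary Lemmas}
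\begin{lemma}[{\citealp[Theorem 1 and Lemma 11]{abbasi2011}}]\label{lem:self}
Let $x_i\in\R^d$ be predictable with $\|x_i\|_2\le1$, let $N_i$ be conditionally centered and $1$-sub-Gaussian, and let $\Lambda_t=I+\sum_{i<t}x_ix_i^\top$. With probability at least $1-\delta$, for all $t$,
\[
\Big\|\sum_{i<t}x_iN_i\Big\|^2_{\Lambda_t^{-1}}\le\log\det\Lambda_t+2\log(1/\delta).
\]
Moreover, $\sum_{t\le T}\|x_t\|^2_{\Lambda_t^{-1}}\le2d\log(1+T)$ always holds.
\end{lemma}

\begin{lemma}\label{lem:logconcave}
Let $\calK\subseteq[-2,2]^n$ be a polytope given by $N$ inequalities that contains a cube of side $2\epsilon$. Let $X$ have density proportional to $e^{-\ip{\lambda,x}}$ on $\calK$, with mean $\mu$ and covariance $\Sigma$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\|x-\mu\|_{\Sigma^{-1}}\le r$ and $z\ne0$, then $\Pr(\ip{z,X-x}<0)\ge1/e-r$.
\item If $\|u\|_\Sigma\le\frac12$, then $\log\E e^{-\ip{u,X-\mu}}\le\|u\|_\Sigma^2$.
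\item In time $\poly(n,N,1/\epsilon,\|\lambda\|_1,1/\delta)$, a randomized algorithm returns $\hmu,\hSig$ that satisfy $\|\hmu-\mu\|_{\Sigma^{-1}}\le\delta$ and $\Sigma/2\preceq\hSig\preceq\Sigma$ with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A real log-concave variable with mean $0$ and variance $1$ is negative with probability at least $1/e$ and has density at most $1$ \citep[Lemmas 5.4 and 5.5]{lovasz2007}. Apply this to $\ip{z,X-\mu}/\|z\|_\Sigma$.

(b) A centered real log-concave variable $Y$ satisfies $|\E Y^3|\le2(\E Y^2)^{3/2}$ \citep{bubeck2015}. Hence $g(s)=\log\E e^{-s\ip{u,X-\mu}}$ satisfies $|g'''|\le2(g'')^{3/2}$. With $r=\|u\|_\Sigma$, this gives $g''(s)\le r^2/(1-sr)^2$ on $[0,1]$. Since $g(0)=g'(0)=0$, we get $g(1)\le-r-\log(1-r)\le r^2$.

(c) Find an inscribed cube by linear programming. \citet{lovasz2007} show that a log-concave density of this kind can then be sampled to inverse-polynomial total variation error in polynomial time, and that polynomially many samples estimate its first two moments to inverse-polynomial relative accuracy. Return the empirical mean and $\frac34$ times the empirical covariance.
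\end{proof}
\end{document}
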